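\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Derivation of Supervised and Reinforcement Learning Dynamics in the Nonlinear Perceptron with Gaussian Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sigmoidal perceptron trained on two Gaussian classes is a model in which supervised learning (SL) and reinforcement learning (RL) can be compared exactly.
Schmid and Murray obtained its flow equations in the limit of small learning rate by expanding a master equation and evaluating four tabulated integrals. For symmetric, isotropic classes, they stated that both flows have a unique, globally stable fixed point if there is either weight decay or input noise.
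Here, we give a shorter and self-contained proof, based on writing both rules as a scalar gain times the signed input.
For the error-function sigmoid and arbitrary class means and covariances, both flow equations follow from one integration by parts and a calculation with two correlated normal variables.
The fixed points require no explicit integrals: convexity settles SL, and a sign rule for odd functions settles RL.
This proves the fixed-point statement in every case but one, and shows that the remaining case is false. On symmetric classes, RL without weight decay has no fixed point at any noise level.
Its weights diverge and, if the noise is isotropic, align with the coding direction.
\end{abstract}

\section*{Introduction}

An online learning rule moves the weights of a network in small random steps. When the learning rate is low, the steps average to a deterministic flow, and the influence of the task and of the learning rule can be studied through this flow and its fixed points.

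For the perceptron, much of this program has been carried out with labels supplied by a teacher network \citep{seung1992,werfel2003,patel2023}. \citet{schmid2024} instead considered two overlapping Gaussian classes and a sigmoidal output, trained by supervised learning (SL) or reinforcement learning (RL). Their paper has no numbered theorems, and we take its main theorem to consist of three statements. First, the weights follow the mean update as the learning rate tends to zero. Second, for the error-function sigmoid, this mean update has a closed form under both rules. Third, for class means $\pm\bmu$ and covariance $\sigma^2\mathbb{I}$, both flows have a unique, globally stable fixed point if the weight decay $\lambda$ or the noise $\sigma$ is positive.

Their derivation of the first statement is a formal expansion of a master equation, which assumes a smooth density interpolating between updates. For the second, they rotate coordinates, condition on one coordinate, treat it separately from the others, and take four integrals from the table of \citet{owen1980}. For the third, they set $\lambda=0$, study the SL equation through the monotonicity and asymptotics of the complementary error function, and leave RL to analogy. Their subsequent work concerns finite learning rates \citep{schmid2026}. The closest other result that we know is Lemma~1 of \citet{buna2026}, which shows that the unregularized logistic risk of a symmetric Gaussian mixture has a unique minimizer, proportional to $\bSigma^{-1}\bmu$. It does not concern the nonconvex RL problem, for which we know of no earlier proof.

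Here, we work with the scalar gain of each learning rule, which removes the master equation, the change of coordinates, the integral table and the asymptotic analysis. We prove the first two statements in full. We prove the third for SL, and for RL with $\lambda>0$. \emph{For RL with $\lambda=0$ and $\sigma>0$, the third statement is false}, and we prove that the weights instead diverge while aligning with $\bmu$. The tools are classical and are credited where they are used. The contribution is the short route through them and the correct fixed-point analysis for RL. All proofs are given in the text or in the appendix.

\section*{Weight evolution at small learning rate}

Consider an update rule
\begin{equation}\label{eq:update}
\bw^{n+1}=\bw^n+\eta\,\bff(\bw^n,\xi_n),\qquad \bF(\bw):=\av{\bff(\bw,\xi)},
\end{equation}
where $\bw^n\in\mathbb{R}^N$, and the $\xi_n$ are i.i.d.\ and independent of $\bw^0$. Angle brackets denote expectations. Let $\bw(t)$ solve
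\begin{equation}\label{eq:flow}
\dot\bw=\bF(\bw),\qquad \bw(0)=\bw^0.
\end{equation}
The iterates can be compared directly with this solution, as in the ODE method of stochastic approximation \citep{ljung1977,borkar2008}.

\paragraph{Result 1 (the limiting flow).}
\emph{Fix $\bw^0$ and $\tau>0$, and let $D=\max_{n\eta\le\tau}|\bw^n-\bw(n\eta)|$. If $\bF$ is $K$-Lipschitz and $\av{|\bff(\bw,\xi)-\bF(\bw)|^2}\le V$ for all $\bw$, then}
\begin{equation}\label{eq:bound}
\av{D^2}^{1/2}\le e^{K\tau}\left(2\sqrt{V\tau\eta}+K\tau\eta\, e^{K\tau}|\bF(\bw^0)|\right).
\end{equation}
\emph{If $\bF$ is only locally Lipschitz, the variance is only locally bounded, and $\bw(t)$ exists on $[0,\tau]$, then $D\to0$ in probability as $\eta\to0$.}

\medskip
A random initialization is handled by conditioning on $\bw^0$, so the limiting weight distribution is the initial one transported by \eqref{eq:flow}. Suppose that $\av{|\bw^0|^3}<\infty$ and that the first three derivatives of $\bF$ are bounded on a convex region containing the trajectories. With $\hat\bw=\bw-\av{\bw}$ and $C=\av{\hat\bw\hat\bw^T}$, we have $\frac{d}{dt}\av{\bw}=\av{\bF(\bw)}$ and $\dot C=\av{\bF(\bw)\hat\bw^T+\hat\bw\bF(\bw)^T}$. Taylor's theorem at $\av{\bw}$ then gives the moment equations of \citet{schmid2024}:
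\begin{align}
\frac{d}{dt}\av{\bw}&=\bF(\av{\bw})+\frac12\sum_{i,j}C_{ij}\,\partial_i\partial_j\bF(\av{\bw})+O\big(\av{|\hat\bw|^3}\big),\label{eq:mean}\\
\dot C&=JC+CJ^T+O\big(\av{|\hat\bw|^3}\big),\label{eq:cov}
\end{align}
where $J$ is the Jacobian of $\bF$ at $\av{\bw}$.

\section*{Learning dynamics for two Gaussian classes}

The labels $y=\pm1$ are equally likely, and given $y$ the input is $\bx\sim\mathcal N(\bmu^y,\bSigma^y)$. The covariances may be singular. The activation $\phi$ is either the logistic sigmoid or the error-function sigmoid $\phi(z)=\Phi(z\sqrt{\pi/8})$, where $\Phi$ is the standard normal distribution function. Both satisfy $\phi'>0$ and $\phi(-z)=1-\phi(z)$. With weight decay $\lambda\ge0$, the two rules are
\begin{equation}\label{eq:rules}
\bff_{\rm SL}=\Big(\frac{y+1}{2}-\phi(\bw\cdot\bx)\Big)\bx-\lambda\bw,
\qquad
\bff_{\rm RL}=\hat y\,(y\hat y-\beta)\,\phi(-\hat y\,\bw\cdot\bx)\,\bx-\lambda\bw .
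\end{equation}
In the RL rule \citep{williams1992}, the output $\hat y=\pm1$ is drawn with probability $\phi(\pm\bw\cdot\bx)$, and the baseline $\beta$ is the mean reward $\av{y\hat y}$ at the current weights.

\subsection*{One flow equation for both rules}

The coefficient of $\bx$ in the SL rule equals $y\,\phi(-y\,\bw\cdot\bx)$. In the RL rule, the average of this coefficient over $\hat y$ is
\[
\phi(\bw\cdot\bx)\phi(-\bw\cdot\bx)\sum_{\hat y=\pm1}(y-\beta\hat y)=2y\,\phi(\bw\cdot\bx)\phi(-\bw\cdot\bx).
\]
In terms of the signed input $\bu=y\bx$ and the margin $z=\bw\cdot\bu$, the two mean updates therefore differ only in a positive gain $g$:
\begin{equation}\label{eq:gain}
\bF(\bw)=\av{g(z)\,\bu}-\lambda\bw,\qquad g_{\rm SL}(z)=\phi(-z),\qquad g_{\rm RL}(z)=2\phi(z)\phi(-z).
\end{equation}
The derivatives of $g$ are bounded, and hence so are those of $\bF$. Also, $|\bff+\lambda\bw|\le2|\bx|$. Thus \eqref{eq:bound}--\eqref{eq:cov} apply, with $V=4\av{|\bx|^2}$.

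For a Gaussian vector $\bu\sim\mathcal N(\bmu,\bSigma)$, write $\bu=\bmu+\bSigma^{1/2}\boldsymbol\zeta$ with $\boldsymbol\zeta$ standard normal, and integrate by parts in $\boldsymbol\zeta$. This gives Stein's identity \citep{stein1981},
\begin{equation}\label{eq:stein}
\av{g(z)\,\bu}=A\bmu-B\bSigma\bw,\qquad A=\av{g(z)}>0,\qquad B=-\av{g'(z)} .
\end{equation}
Since $-B$ is the derivative of $A$ with respect to the mean of $z$, only the scalar $A$ has to be computed. In the appendix, we do this by reading $A$ as a probability. To state the outcome, put
\[
\tilde\bw=\sqrt{\pi/8}\;\bw,\qquad b_y^2=\tilde\bw^T\bSigma^y\tilde\bw,\qquad h_y=\frac{\bmu^y\cdot\tilde\bw}{\sqrt{1+b_y^2}},\qquad k_y=\frac1{\sqrt{1+2b_y^2}},
\]
and recall the definition of Owen's function,
\begin{equation}\label{eq:owen}
T(h,k)=\frac1{2\pi}\int_0^k\frac{e^{-h^2(1+x^2)/2}}{1+x^2}\,dx .
\end{equation}

\paragraph{Result 2 (the explicit flow equations).}
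\emph{For the error-function sigmoid and arbitrary $\bmu^\pm$ and $\bSigma^\pm$,}
\begin{align}
\bF_{\rm SL}(\bw)&=\frac12\sum_{y=\pm1}\Bigg[y\,\Phi(-yh_y)\,\bmu^y-\Phi'(h_y)\frac{\bSigma^y\tilde\bw}{\sqrt{1+b_y^2}}\Bigg]-\lambda\bw,\label{eq:sl}\\
\bF_{\rm RL}(\bw)&=\sum_{y=\pm1}y\Bigg[2T(h_y,k_y)\,\bmu^y+\Phi'(h_y)\big(1-2\Phi(k_yh_y)\big)\frac{\bSigma^y\tilde\bw}{\sqrt{1+b_y^2}}\Bigg]-\lambda\bw.\label{eq:rl}
\end{align}

These are the flow equations of \citet{schmid2024}. Their equations for $\bmu\cdot\bw$ and $|\bw|^2$ in the isotropic case are the inner products of these with $\bmu$ and $2\bw$.

\subsection*{Fixed points}

We call the task \emph{symmetric} if $\bmu^\pm=\pm\bmu$ with $\bmu\neq0$, and $\bSigma^\pm=\bSigma$. A fixed point is \emph{globally stable} if it is Lyapunov stable and attracts every trajectory. The \emph{alignment} is $c=\bmu\cdot\bw/(|\bmu||\bw|)$.

\paragraph{Result 3 (long-time behavior).}
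\emph{The following hold for either sigmoid.}
\begin{enumerate}
\item[(a)] \emph{If $\lambda>0$ or one of the $\bSigma^y$ is positive definite, the SL flow has a unique, globally stable fixed point. If, in addition, the task is symmetric and $\bmu$ is an eigenvector of $\bSigma$, this point is a positive multiple of $\bmu$.}
\item[(b)] \emph{If $\lambda>0$, the task is symmetric, and $\bmu$ is an eigenvector of $\bSigma$, the RL flow has a unique, globally stable fixed point, which is a positive multiple of $\bmu$.}
\item[(c)] \emph{If $\lambda=0$ and the task is symmetric, the RL flow has no fixed point, and $|\bw(t)|\to\infty$ on every trajectory. If also $\bSigma=\sigma^2\mathbb I$ with $\sigma\ge0$, then $c(t)\to1$. The same conclusions hold for SL on a symmetric task with $\lambda=0$ and $\bSigma=0$.}
\end{enumerate}

The eigenvector condition holds for $\bSigma=\sigma^2\mathbb I$, so the isotropic case is settled for all $\lambda,\sigma\ge0$. It also holds for the anisotropic tasks of \citet{schmid2024}, which have different variances along and across $\bmu$.

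The difference between the rules is visible in their gains. The SL gain is largest on confident errors, so input noise pulls large weights back. The RL gain is even, so it weights the margins $z$ and $-z$ equally. On a symmetric task with $\bmu\cdot\bw>0$, the positive margin is the more likely of the two. For $\lambda=0$, this gives $\frac{d}{dt}|\bw|^2=2\av{z\,g_{\rm RL}(z)}>0$ however large the noise is.

\subsection*{Input noise and weight covariance}

For a symmetric task with $\bSigma=\sigma^2\mathbb I$, \eqref{eq:stein} gives $\bF=A\bmu-(\sigma^2B+\lambda)\bw$. The second term does not rotate $\bw$, so for $\bw\ne0$,
\begin{equation}\label{eq:align}
\dot c=\frac{A|\bmu|}{|\bw|}\,(1-c^2).
\end{equation}
For SL with the error-function sigmoid, $A=\Phi\big(-\bmu\cdot\tilde\bw/\sqrt{1+\sigma^2|\tilde\bw|^2}\big)$. At any fixed $\bw$ with $0<c<1$, the rate of alignment therefore increases with $\sigma$, as \citet{schmid2024} found to order $\sigma^2$. For RL, $A=g(\bmu\cdot\bw)+\frac12\sigma^2|\bw|^2g''(\bmu\cdot\bw)+O(\sigma^4)$. Since $g_{\rm RL}''$ takes both signs on $(0,\infty)$, noise can have either effect.

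Finally, suppose that $\lambda>0$ in case (a) or (b), and that $\av{|\bw^0|^2}<\infty$. Because $0<g\le1$, \eqref{eq:gain} implies $|\bw(t)|\le\max(|\bw^0|,\av{|\bx|}/\lambda)$. By dominated convergence, $\bw(t)$ tends to the fixed point in mean square. Hence $\operatorname{tr}C\to0$ for the limiting flow, with no truncation of the moment equations.

\section*{Discussion}

We have derived the learning dynamics of the perceptron from the single expression \eqref{eq:gain}. The explicit flows require one scalar average for each rule. Uniqueness of the fixed points depends only on the shape of the gain, which is decreasing for SL, and even and decreasing in $|z|$ for RL. The closed form \eqref{eq:rl} obscures this shape: it presents the growth of the norm as a competition between two terms, although at $\lambda=0$ on a symmetric task they never balance when $\bmu\cdot\bw>0$. Working with the gain also makes Result~3 valid for the logistic sigmoid, which \citet{schmid2024} used in their simulations.

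One limitation is that Result~1 concerns finite times and Result~3 concerns the limiting flow, so neither describes stationary fluctuations at a fixed learning rate. Another is that we have not decided whether the eigenvector condition in (b) can be removed. Symmetry, at least, cannot simply be dropped. Take $N=1$, with $x=3$ for $y=1$ and $x=1$ for $y=-1$, so that $F_{\rm RL}(w)=\frac12[3g(3w)-g(w)]-\lambda w$. The bracket is positive at $0$ and negative at some $w_0<0$, since $g(3w)/g(w)\to0$ as $|w|\to\infty$. For small $\lambda>0$, the sign of $F_{\rm RL}$ alternates at $-\infty$, $w_0$, $0$ and $+\infty$, which gives at least three fixed points.

Gaussian integration by parts has served similar purposes elsewhere, including the analysis of the EM algorithm on symmetric mixtures \citep{klusowski2016} and of logistic regression with a teacher \citep{collins2023}. In the present setting, it applies to any rule whose mean update is a smooth, bounded gain times the signed input, and may therefore be useful for comparing learning rules beyond the two considered here.

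\appendix

\section*{Derivation of the limiting flow}

We prove Result~1 by the standard martingale argument. Gr\"onwall's inequality gives $|\dot\bw|\le S:=e^{K\tau}|\bF(\bw^0)|$ on $[0,\tau]$. Hence $\bw((j+1)\eta)-\bw(j\eta)$ differs from $\eta\bF(\bw(j\eta))$ by at most $KS\eta^2$. Summing over $j$ and subtracting from \eqref{eq:update}, we find that $d_n=|\bw^n-\bw(n\eta)|$ satisfies, for $n\eta\le\tau$,
\[
d_n\le K\eta\sum_{j<n}d_j+|M_n|+KS\tau\eta,\qquad M_n=\eta\sum_{j<n}\big(\bff(\bw^j,\xi_j)-\bF(\bw^j)\big).
\]
The discrete Gr\"onwall inequality yields $D\le e^{K\tau}(\max_n|M_n|+KS\tau\eta)$. The sequence $M_n$ is a martingale with $\av{|M_n|^2}\le n\eta^2V$, so Doob's inequality gives $\av{\max_n|M_n|^2}\le4V\tau\eta$. This proves \eqref{eq:bound}.

Under the local hypotheses, multiply $\bff$ by a smooth, compactly supported function of $\bw$ that equals $1$ within distance $1$ of the trajectory. The bound \eqref{eq:bound} applies to the modified iterates. These coincide with the original iterates on the event that their maximal deviation is below $1$, and the probability of this event tends to $1$. \hfill$\square$

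\section*{Derivation of the closed forms}

To prove Result~2, first take a single Gaussian $\bu\sim\mathcal N(\bmu,\bSigma)$ and drop the subscript $y$. Write $\tilde\bw\cdot\bu=\tilde\bw\cdot\bmu+bZ$, with $Z$ standard normal. Following the usual latent-variable description of the probit model, let $Z_1,Z_2$ be further independent standard normals and set
\[
X_i=\frac{Z_i-bZ}{\sqrt{1+b^2}},\qquad i=1,2.
\]
The $X_i$ are standard normal with correlation $\rho=b^2/(1+b^2)<1$. Given $Z$, the events $X_i\le h$ are independent, and each has probability $\phi(z)$. Therefore
\[
A_{\rm SL}=P(X_1>h)=\Phi(-h),\qquad A_{\rm RL}=2P(X_1\le h<X_2)=2\Phi(h)-4P(X_2<X_1\le h),
\]
where the last step uses the exchangeability of $X_1$ and $X_2$. Given $X_1=x$, we have $X_2\sim\mathcal N(\rho x,1-\rho^2)$. Since $(1-\rho)/\sqrt{1-\rho^2}=k$, the conditional probability that $X_2<x$ is $\Phi(kx)$. Thus, at fixed $b$,
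\[
\partial_hA_{\rm RL}=2\Phi'(h)\big(1-2\Phi(kh)\big)=-\frac{2h}{\pi}\int_0^ke^{-h^2(1+x^2)/2}\,dx=4\,\partial_hT(h,k).
\]
Both $A_{\rm RL}$ and $T$ vanish as $h\to-\infty$, so $A_{\rm RL}=4T(h,k)$. (This calculation is the classical one for the maximum of two correlated normals, whose law is skew-normal; see \citealp{roberts1966,azzalini1985}.)

Shifting $z$ by a constant and differentiating gives $-B\bw=(\partial_hA)\,\tilde\bw/\sqrt{1+b^2}$. For both rules, \eqref{eq:stein} then becomes
\[
\av{g(z)\,\bu}=A\,\bmu+(\partial_hA)\,\frac{\bSigma\tilde\bw}{\sqrt{1+b^2}} .
\]
Given the label $y$, the signed input is $\mathcal N(y\bmu^y,\bSigma^y)$, so $h=yh_y$. Averaging over $y$, and using that $\Phi'$ and $T(\cdot,k)$ are even, gives \eqref{eq:sl} and \eqref{eq:rl}. \hfill$\square$

\section*{Analysis of the fixed points}

We now prove Result~3, without using Result~2.

\paragraph{Reduction to counting fixed points.}
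By \eqref{eq:gain}, $\bF=-\nabla\mathcal L$, where
\[
\mathcal L(\bw)=\av{\ell(\bw\cdot\bu)}+\frac\lambda2|\bw|^2\ge0,\qquad \ell(z)=\int_z^\infty g(s)\,ds .
\]
For the logistic sigmoid, this is the Lyapunov function of \citet{schmid2024}, and defining it through $g$ makes it exact for both sigmoids. We use the standard argument for gradient flows. Along a trajectory, $\int_0^\infty|\bF|^2dt\le\mathcal L(\bw^0)$ and $\big|\frac d{dt}|\bF|^2\big|\le2K|\bF|^2$, so $\bF(\bw(t))\to0$. Every accumulation point of the trajectory is therefore a fixed point. If there are no fixed points, then $|\bw(t)|\to\infty$.

If $\mathcal L$ is coercive, as it is for $\lambda>0$, then trajectories are bounded and $\mathcal L$ has a minimizer $\bw^*$. If $\bw^*$ is the only fixed point, it attracts every trajectory. It is then also Lyapunov stable, because the sets $\{\mathcal L\le\mathcal L(\bw^*)+\varepsilon\}$ are compact, forward-invariant neighborhoods that shrink to $\bw^*$.

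\paragraph{Supervised learning.}
Under the hypotheses of (a), the Hessian $\av{\phi'(z)\,\bu\bu^T}+\lambda\mathbb I$ is positive definite, so there is at most one fixed point. For coercivity when $\lambda=0$, note that $\ell(z)\ge\frac12\max(-z,0)$. Since $\bu$ has full support, $\av{\max(-\mathbf n\cdot\bu,0)}$ is positive and continuous on the sphere $|\mathbf n|=1$, and so $\mathcal L$ grows at least linearly.

For a symmetric task, $\bu\sim\mathcal N(\bmu,\bSigma)$, and by \eqref{eq:stein} the fixed points of either rule solve
\begin{equation}\label{eq:fixed}
(B\bSigma+\lambda\mathbb I)\,\bw=A\bmu .
\end{equation}
For SL we have $B>0$, so the matrix on the left is positive definite. If $\bmu$ is an eigenvector of $\bSigma$, then $\bw$ is a positive multiple of $\bmu$. This proves (a).

\paragraph{Reinforcement learning.}
We use the following elementary sign rule. \emph{If $q$ is bounded, odd, and positive on $(0,\infty)$, and $s$ is Gaussian with mean $m$, then $\av{q(s)}$ has the sign of $m$, and is zero when $m=0$.} This is clear if the variance $v$ of $s$ is zero. Otherwise, its density $p$ satisfies $p(s)/p(-s)=e^{2ms/v}$, and $\av{q(s)}=\int_0^\infty q(s)\,[p(s)-p(-s)]\,ds$.

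The gain $g=g_{\rm RL}$ is even and positive, decays at least exponentially, and has $g'=2\phi'(1-2\phi)<0$ on $(0,\infty)$. The sign rule thus applies to
\[
q(s)=s\,g(s),\qquad q(s)=-g'(s),\qquad q(s)=s\,[g(rs)-g(r's)]\quad(0<r<r').
\]
Let $\bw$ be a fixed point on a symmetric task. It is nonzero by \eqref{eq:fixed}, and $\bw\cdot\bF=0$ reads $\lambda|\bw|^2=\av{z\,g(z)}$. The first two choices of $q$ show that $\lambda$, $\bmu\cdot\bw$ and $B$ all have the same sign.

If $\lambda=0$, then $B=0$, and \eqref{eq:fixed} gives $A\bmu=0$, which is impossible. Hence there is no fixed point, and $|\bw(t)|\to\infty$.

If $\lambda>0$, then $B>0$. When $\bmu$ is an eigenvector of $\bSigma$, \eqref{eq:fixed} gives $\bw=r\bmu$ with $r>0$. With $s=\bmu\cdot\bu$, which has mean $|\bmu|^2>0$, the equation $\bmu\cdot\bF=0$ reads $\lambda r|\bmu|^2=\av{s\,g(rs)}$. The left side increases with $r$, and the right side decreases by the third choice of $q$. There is therefore at most one fixed point, which proves (b).

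\paragraph{Alignment without weight decay.}
It remains to treat $\lambda=0$ and $\bSigma=\sigma^2\mathbb I$ in (c). If $\sigma=0$, then for either rule $\bF=g(\bmu\cdot\bw)\bmu$ never vanishes, so $|\bw|\to\infty$. The component of $\bw$ orthogonal to $\bmu$ is constant and $\bmu\cdot\bw$ increases, so $c\to1$.

For RL with $\sigma>0$, let $R=|\bw|$, so that $R\dot R=\av{z\,g(z)}$. Since $R\to\infty$, there is a time $t_0$ such that $\dot R(t_0)>0$ and $R\ge1$ from then on. The sign rule gives $c(t_0)>0$, and $c$ is nondecreasing afterwards by \eqref{eq:align}. Because $z/R\sim\mathcal N(c|\bmu|,\sigma^2)$, the density of $z$ is at most $\kappa_1/R$ everywhere and at least $\kappa_2/R$ on $[-1,1]$, with positive constants depending only on $|\bmu|$ and $\sigma$. Consequently,
\[
R\dot R\le\frac{\kappa_1}R\int_{-\infty}^{\infty}|z|\,g(z)\,dz,\qquad A\ge\frac{\kappa_2}R\int_{-1}^1g(z)\,dz .
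\]
Thus $\dot R$ is at most a constant times $A/R$, which forces $\int_{t_0}^\infty(A/R)\,dt=\infty$. By \eqref{eq:align}, $\frac d{dt}(1-c)\le-|\bmu|(A/R)(1-c)$ for $t\ge t_0$, and hence $c\to1$. \hfill$\square$

\end{document}
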